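# Almost Every Tanh Recurrent Network with a Large Random Dictionary Is Short Range Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

Short memory has been established for recurrent networks whose gradients vanish or whose inputs have a density. A network that reads tokens need not have either property. We prove that tanh networks on large dictionaries forget nonetheless. Fix an input matrix of full row rank and almost any recurrent matrix, dense or block diagonal, of any spectral radius. Draw Gaussian embeddings for $V$ tokens with well spread frequencies, such as uniform or Zipf frequencies. With probability tending to one as $V\to\infty$, the network has a unique stationary law, this law has a density, and expectations of Lipschitz functions converge exponentially fast from every initial state. Tokens may be independent or sampled from the network's own softmax. The result includes networks whose gradients provably explode. The main step shows that the gradient of the state with respect to the embedding table identifies much of the text that was read. The theorem does not cover gated cells or small dictionaries.

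## Introduction

A Recurrent Neural Network (RNN) summarizes tokens $w_1,w_2,\dots$ in a bounded state. In its basic form it looks up an embedding $x_w$ for each token and iterates

$$h_t=\tanh(Wh_{t-1}+Ux_{w_t}+b).\tag{1}$$

Belletti, Beutel, Jain and Chi [1] asked whether such a state can exhibit Long Range Dependence (LRD). They argued that it is Short Range Dependent (SRD) when $W$ has spectral radius below one. They also suggested a broader cause of forgetting: each new input disturbs every memory channel, and so acts as noise on older information. To compensate, they enlarged the state and made $W$ block diagonal.

This second explanation does not involve the size of $W$, but it is hard to justify for tokens. From a fixed initial state, $h_t$ takes finitely many values, so there is no density to work with. When $W$ is large the dynamics can be chaotic, so there is no contraction either. We show that the explanation is nevertheless correct for almost every $W$, provided $U$ has full row rank and the dictionary is random and large enough for the given weights.

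### Contributions and organization of the paper

1. **Short memory at any spectral radius:** Section 1 states the main result, Theorem 1.1, for tanh networks with large Gaussian dictionaries. It assumes nothing about gradients or the initial state.
2. **A mechanism that turns a dictionary into noise:** Section 2 proves a criterion for exponential forgetting in smooth invertible cells, using a decoding argument for the embedding gradient.
3. **Dense and factorized architectures:** Section 3 verifies the criterion for almost every recurrent matrix and exhibits an open set of weights with exploding gradients.

### Related work

The analysis in [1] builds on the study of vanishing gradients in [2]. Miller and Hardt [3] treat contracting networks. Zhao et al. [4] establish geometric ergodicity under noise with an everywhere positive density. For token sequences, the decay of dependence in nonlinear RNNs has been studied empirically [5, 6, 7].

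In random dynamics, Barrientos and Malicet [8] prove quasi-compactness when all Lyapunov exponents are negative. With positive exponents, DeWitt and Dolgopyat [9, 10] obtain mixing results for volume preserving maps that expand on average, and Ben Ovadia [11] obtains quasi-compactness for a class of dissipative maps. These results concern initial laws with some smoothness. Quantitative equidistribution from a single point is known in algebraic settings, for example [12]. We know of no earlier such result for chaotic recurrent networks with finitely many inputs.

Several ingredients come from elsewhere. Condition (H1) below is a variant of expansion on average [9, 10]. Averaging Fourier transforms over parameters is the transversality method [13, 14]. Treating each frequency band with words of logarithmic length follows [15]. Analyticity of Lyapunov exponents goes back to [16]. That embedding gradients reveal input tokens was observed in work on privacy [17].

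## 1 SHORT RANGE DEPENDENCE WITHOUT VANISHING GRADIENTS

### 1.1 Networks driven by a dictionary

In (1), the state lies in $K=[-1,1]^d$ and $U$ is a $d\times d_x$ matrix of rank $d$. The matrix $W$ is block diagonal with $g\ge1$ blocks of prescribed sizes, so $g=1$ is the dense case. The *table* is $\theta=(x_1,\dots,x_V)\in(\mathbb R^{d_x})^V$. Given the past and the current state $h$, the next token is $w$ with probability

$$p_w(h,\theta)=\frac{q_w\exp\langle x_w,Mh\rangle}{\sum_{w'}q_{w'}\exp\langle x_{w'},Mh\rangle}.\tag{2}$$

Here $q$ is a positive probability vector and $M$ is a $d_x\times d$ matrix. The choice $M=0$ gives independent inputs, and other choices give a language model. As $V\to\infty$ we assume

$$\sum_{w:\ q_w>\exp(-(\log V)^{2/3})}q_w\longrightarrow0.\tag{3}$$

This holds for $q_w\propto w^{-s}$ with $0\le s\le1$.

Once the table is drawn it stays fixed. We write $\mathbb P_h,\mathbb E_h$ for probability and expectation over tokens when $h_0=h$, and $P\varphi(h)=\mathbb E_h\varphi(h_1)$. Put $\|\varphi\|_{\rm Lip}=\|\varphi\|_\infty+\operatorname{Lip}\varphi$.

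**Definition 1.1** *Exponential forgetting: A network forgets exponentially if it has a unique stationary law $\pi$ and there are $A<\infty$ and $\rho<1$ such that, for all Lipschitz $\varphi$ and all $t\ge0$,*

$$\sup_{h\in K}|P^t\varphi(h)-\pi(\varphi)|\le A\rho^t\|\varphi\|_{\rm Lip}.$$

### 1.2 Main result

**Theorem 1.1** *Large dictionaries erase memory: Fix the block sizes, $U$ of rank $d$, $b$ and $M$. Every block diagonal $W_0$ outside a proper algebraic subset has a set of critical gains, finite in each bounded interval, with the following property.*

*Let $W=\kappa W_0$ with $\kappa>0$ not critical. Let $q$ satisfy (3), and let the $x_w$ be independent $\mathcal N(0,I)$ vectors. Then, with probability tending to one as $V\to\infty$, the network (1)–(2) forgets exponentially and $\pi$ has a density. In particular this holds for Lebesgue almost every block diagonal $W$.*

The constants $A$ and $\rho$ depend on the network and its table.

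**Corollary 1.1** *Short Range Dependence: Suppose the conclusion of Theorem 1.1 holds, and let $h_0$ have any law. For every integrable function $Z$ of $(h_0,w_1,\dots,w_s)$ and all $t\ge1$,*

$$|\operatorname{Cov}(Z,\varphi(h_{s+t}))|\le2A\rho^t\,\mathbb E|Z|\,\|\varphi\|_{\rm Lip},\qquad I(w_1,\dots,w_s;w_{s+t})\le A'\rho^{2t},$$

*with $A'$ independent of $s,t$. Moreover $\sum_t\|\operatorname{Cor}(h_s,h_{s+t})\|<\infty$ for all large $s$, so the state is SRD in the sense of [1].*

**Proof 1.1** The covariance bound follows by conditioning at time $s$. The conditional probability that $w_{s+t}=w$ is $P^{t-1}p_w(h_s)$, which is within $O(\rho^t)$ of $\pi(p_w)>0$. Mutual information is at most the expected $\chi^2$ divergence from any fixed reference law, which gives the second bound. Finally, the variance of each coordinate of $h_t$ converges to its variance under $\pi$, which is positive because $\pi$ has a density. ■

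High probability cannot be replaced by probability one. For every $V$ there is a positive probability that all embeddings of the unit $h\mapsto\tanh(3h+x)$ lie in $[-1,1]$. Both $[0.9,1]$ and $[-1,-0.9]$ are then invariant, and the same is true for nearby weights.

### 1.3 A criterion for general cells

We deduce Theorem 1.1 from a statement about recursions $h_t=f(h_{t-1},x_{w_t})$ with general token probabilities $p_w(h,\theta)$.

**Definition 1.2** *Regular model: Let $K\subset\mathbb R^d$ be a convex body, $X\subset\mathbb R^{d_x}$ a closed ball and $L\ge2$. A model is $L$-regular if:*

- *$f:K\times X\to K$ is $C^2$, with first and second derivatives of norm at most $L$;*
- *$|f(h,x)-f(h',x)|\ge|h-h'|/L$;*
- *$|\zeta D_hf|\ge|\zeta|/L$ and $|\zeta D_xf|\ge|\zeta|/L$ for every row vector $\zeta$;*
- *the $p_w$ are positive and Lipschitz on $K\times X^V$, and $p_w\le Lq_w$ for a probability vector $q$.*

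Along a trajectory put $J_t=D_hf(h_{t-1},x_{w_t})$ and $J_{k,l}=J_l\cdots J_{k+1}$. For an invertible matrix $J$ and a subspace $E$, let $Q$ be the orthogonal projector onto $(JE)^\perp$ and set

$$a(J,E)=\max\{\|(J|_E)^{-1}\|,\ \|QJ\|\}.$$

The first term is zero if $E=\{0\}$. A small value means that $J$ expands $E$ and contracts the quotient by $E$. We have

$$a(J'J,E)\le a(J',JE)\,a(J,E),\qquad|\log a(J,E)|\le\log\max(\|J\|,\|J^{-1}\|).$$

Fix an integer $m\ge1$ and a nonempty family $\mathcal G$ of subspaces that every Jacobian $D_hf$ maps into itself. Call a token *rare* if

$$q_w\le q_*:=L^{-250(d+m)}.$$

**Definition 1.3** *Admissible table: A table $\theta\in X^V$ is admissible if:*

- *(H1) $\mathbb E_h\big(1+\log a(J_{0,m},E)\big)_+\le1/60$ for all $h\in K$ and $E\in\mathcal G$;*
- *(H2) from every state, the next token is rare with probability at least $59/60$;*
- *(H3) $f(\cdot,x_w)$ has Lipschitz constant below one for at least one token $w$.*

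**Theorem 1.2** *Forgetting criterion: In an $L$-regular model, Lebesgue almost every admissible table gives a network that forgets exponentially and whose stationary law has a density.*

## 2 THE EMBEDDING TABLE AS A SOURCE OF NOISE

This section proves Theorem 1.2. We show that a small change of the table moves the final states of different words in different ways. For almost every table, these states therefore cannot line up with any rapidly oscillating function.

The positive constants $C,c$ may depend on the whole model, including $V$. They do not depend on the word length $n$ or on the initial state. They depend on the table only where we say so.

### 2.1 Backpropagation along a typical word

Fix an admissible table, an initial state $h$ and $E_0\in\mathcal G$. For a word $\mathbf w=w_1\cdots w_n$ write $E_k=J_{0,k}E_0$ and $a(k,l)=a(J_{k,l},E_k)$. For $1\le i\le n/m$ and an interval of integers $I$, put

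$$Y_i=\big(1+\log a((i-1)m,im)\big)_+,\qquad Y(I)=\sum_{i:\ im\in I}Y_i.$$

Splitting $[k,l]$ into complete blocks and at most $2m$ remaining steps gives

$$a(k,l)\le\Lambda\exp\big(Y([k,l])-(l-k)/m\big),\qquad\Lambda=e^2L^{2m}.\tag{4}$$

A word is *typical* if $\sum_iY_i\le n/(30m)$ and at most $n/30$ of its tokens are not rare. A position $k\in\{1,\dots,n\}$ is *good* if $w_k$ is rare and $Y(I)\le|I|/(4m)$ for every interval of integers $I\ni k$. Otherwise it is *bad*.

**Lemma 2.1** *Typical words: A word is typical with probability at least $1-2e^{-cn}$. A typical word has at most $n/3$ bad positions.*

**Proof 2.1** By (H1), each $Y_i$ has conditional mean at most $1/60$ given the preceding blocks, and $0\le Y_i\le1+m\log L$. The first claim follows from (H2) and the Azuma–Hoeffding inequality.

The union of the intervals with $|I|<4mY(I)$ has a subcover in which each point is covered at most twice. Its size is therefore at most $8m\sum_iY_i\le8n/30$. At most $n/30$ further positions are bad. ■

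Fix a unit row vector $\zeta$. The backpropagated vector at time $l$ and its contribution to the embedding gradient are

$$\zeta_l=\zeta J_{l,n},\qquad v_l=\zeta_l\,D_xf(h_{l-1},x_{w_l}).$$

Note that $|v_l|\ge L^{-n}$. The gradient $G(\mathbf w)=\nabla_\theta(\zeta h_n)$ has one component for each token:

$$G(\mathbf w)_w=\sum_{l:\ w_l=w}v_l.$$

**Lemma 2.2** *Ends dominate: Let $R=L^{17m}$. If $k\le l\le k'$ and the positions $k,k'$ are good, then*

$$|v_l|\le R\big(e^{-(l-k)/(2m)}|v_k|+e^{-(k'-l)/(2m)}|v_{k'}|\big).$$

**Proof 2.2** Let $\Pi_i$ be the orthogonal projector onto $E_i$ and $Q_i=I-\Pi_i$. Since $\zeta_i=\zeta_kJ_{k,i}^{-1}$, we have $|\zeta_i\Pi_i|\le a(k,i)|\zeta_k|$ for $i\ge k$.

Put $T_i=\zeta_iQ_iJ_{l,i}$ for $i\ge l$, so that $T_l=\zeta_lQ_l$. The identity $Q_iJ_i=Q_iJ_iQ_{i-1}$ gives

$$T_{i-1}-T_i=\zeta_i\Pi_iJ_iQ_{i-1}J_{l,i-1}.$$

Summing over $l<i\le k'$,

$$|\zeta_l|\le\Big(a(k,l)+L\sum_{i=l+1}^{k'}a(k,i)\,a(l,i-1)\Big)|\zeta_k|+a(l,k')|\zeta_{k'}|.$$

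Because $k$ is good, (4) gives

$$a(k,i)\le\Lambda e^{1/4}e^{-3(i-k)/(4m)},\qquad a(l,i-1)\le\Lambda e^{1/4}e^{(i-k)/(4m)}.$$

Because $k'$ is good, $a(l,k')\le\Lambda e^{1/4}e^{-3(k'-l)/(4m)}$. Summing the geometric series proves the claimed inequality for the $\zeta$'s, with constant $6mL\Lambda^2$. Passing to the $v$'s costs a factor $L^2$, and $6mL^3\Lambda^2\le L^{17m}$. ■

### 2.2 Reading a word from its gradient

The largest contributions to $G$ come from the two ends of the word, and each is stored in the component of its own token. We can therefore identify a token at one end, subtract its contribution, and continue inward.

**Proposition 2.1** *Gradients separate words: Let $\tau=L^{-8n}$. For every admissible table, every $h$, every unit $\zeta$ and every vector $G_0$,*

$$\mathbb P_h\big(\mathbf w\text{ is typical and }|G(\mathbf w)-G_0|\le\tau\big)\le CL^{-60dn}.$$

**Proof 2.3** *Step 1: removing positions.* For each word in the event, start from $[k,k']=[1,n]$ and remove one endpoint at a time. Remove a bad endpoint if there is one. Otherwise remove the endpoint $j$ with the larger $|v_j|$. Break all ties to the left.

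In the second case, Lemma 2.2 gives

$$\sum_{l=k}^{k'}|v_l|\le6mR\,|v_j|.\tag{5}$$

It also shows that the positions at distance at least $\ell=\lceil2m\log(12mR)\rceil$ from both ends contribute at most $|v_j|/2$ to this sum. Call the step *repeated* if $w_j=w_{j'}$ for another position $j'\in[k,k']$ at distance less than $\ell$ from an end, and take the first such $j'$. Otherwise call the step *visible*. At a visible step, the residual gradient $r_w=\sum_{l\in[k,k'],\,w_l=w}v_l$ satisfies

$$|r_{w_j}|\ge|v_j|/2.\tag{6}$$

*Step 2: classes.* Partition $K$ and the ball of radius $L^n$ into cells of diameter at most $\tau$. Put two words in the same class if they share:

- the cell of $h_n$ and the cell of $\zeta_0$;
- the side and the type (bad, repeated or visible) of every step;
- the position $j'$ at every repeated step.

There are at most $CL^{17dn}(4+4\ell)^n$ classes.

*Step 3: few choices at a visible step.* Consider words of one class that agree at all positions removed before a given visible step. We compare any two of them.

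On their common prefix the states coincide and $\zeta_l=\zeta_0J_{0,l}^{-1}$, so the $v_l$ differ by at most $L^n\tau$. On their common suffix, the lower Lipschitz bound on $f$ shows that the states at each time $l\ge k'$ differ by at most $L^{n-l}\tau$. The derivatives of $f$ there differ by at most $L^n\tau$, so the $v_l$ differ by at most $nL^{2n}\tau$. The full gradients differ by at most $2\tau$. Each component of the two residuals therefore differs by at most

$$(2+n^2L^{2n})\tau\le L^{-n}/4.$$

Among these words choose one with the smallest $|v_j|$. Call this value $\gamma\ge L^{-n}$, and call its residual $r^*$. By (6), every token $w$ that occurs at position $j$ in one of the words has $|r^*_w|\ge\gamma/4$. By (5), $\sum_w|r^*_w|\le6mR\gamma$. Hence there are at most $24mR$ such tokens, and all are rare.

*Step 4: many steps are constrained.* Go through the steps in order, declaring some of them *free* and marking some positions.

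- A bad step is free if its position is unmarked.
- A repeated step is free if both $j$ and $j'$ are unmarked. In that case mark $j'$.
- No other step is free.

The free steps and the marks depend only on the class. A marked position carries a rare token that has already been seen. At every step that is not free, the previously removed tokens thus leave at most $24mR$ choices, all rare.

Let $F$ be the number of free steps. Marks go to distinct positions, whose steps are not free, so there are at most $n-F$ marks. Lemma 2.1 gives $F\le n/3+(n-F)$, that is, $F\le2n/3$.

*Step 5: summation.* A word has probability at most $L^n\prod_lq_{w_l}$. Sum this over a class, one token at a time, in reverse order of removal. A free step contributes a factor of at most one. Any other step contributes at most $24mRq_*\le1$. The total over all classes is at most

$$C\big[L^{17d+1}(4+4\ell)(24mRq_*)^{1/3}\big]^n.$$

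Since $24mR\le L^{23m}$, $4+4\ell\le L^{11m}$ and $q_*=L^{-250(d+m)}$, the bracket is at most $L^{-60d}$. ■

### 2.3 Damping of high frequencies

Fix an even real Schwartz function $\chi$ on $\mathbb R^d$ whose Fourier transform equals one on $\{|\xi|\le1\}$ and vanishes outside $\{|\xi|\le2\}$. Put $N_n=L^{23n}$. Let $S_n$ be convolution with $N_n^d\chi(N_n\,\cdot)$, and let $\Delta_n=S_{n+1}-S_n$. The multiplier of $\Delta_n$ is supported in

$$B_n=\{N_n\le|\xi|\le2N_{n+1}\}.$$

Both $S_n\psi$ and $\Delta_n\psi$ are bounded by $C\|\psi\|_\infty$ and have Lipschitz constant at most $CN_n\|\psi\|_\infty$. Let $K_1$ be the closed $1$-neighborhood of $K$.

We need some elementary bounds. For a fixed word, let $u_k$ and $u'_k$ bound the first and second derivatives of $(h,\theta)\mapsto h_k$. The chain rule allows $u_k=L(u_{k-1}+1)$ and $u_k'=Lu'_{k-1}+L(u_{k-1}+1)^2$, with $u_0=1$ and $u'_0=0$. Hence

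$$u_n\le2L^{2n},\qquad u'_n\le L^{4n}.\tag{7}$$

Replacing the conditional token probabilities one at a time then gives

$$\sum_{\mathbf w}|\mathbb P_{h,\theta}(\mathbf w)-\mathbb P_{h',\theta'}(\mathbf w)|\le CL^{2n}(|h-h'|+|\theta-\theta'|).\tag{8}$$

In particular,

$$\|P^n\varphi\|_{\rm Lip}\le CL^{2n}\|\varphi\|_{\rm Lip}.\tag{9}$$

**Proposition 2.2** *Frequency damping: For almost every admissible table there is $C_\theta<\infty$ such that, for all $n\ge1$ and all bounded measurable $\psi$ supported in $K_1$,*

$$\sup_K|P^n\Delta_n\psi|\le C_\theta e^{-cn}\|\psi\|_\infty.$$

**Proof 2.4** Partition the space of tables into cubes of side $\sigma=L^{-14n}$. In each cube that contains an admissible table, choose one, $\theta_0$. Choose also an $L^{-26n}$-net of $K$ with at most $CL^{26dn}$ points.

For a net point $h$, let $y_{\mathbf w}$ and $A_{\mathbf w}$ be the value and the $\theta$-derivative of $h_n$ at $(h,\theta_0)$. Summing over the words that are typical for $(h,\theta_0)$, define

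$$\nu_{h,\theta}=\sum_{\mathbf w}\mathbb P_{h,\theta_0}(\mathbf w)\,\delta_{y_{\mathbf w}+A_{\mathbf w}(\theta-\theta_0)}.$$

Let $\theta\in X^V$ lie in the cube and let $h'\in K$ satisfy $|h'-h|\le L^{-26n}$. By (7) and Taylor's formula, the true final state at $(h',\theta)$ is within $CL^{-24n}$ of the corresponding atom. With (8) and Lemma 2.1, this gives

$$|P_\theta^n\Delta_n\psi(h')-\nu_{h,\theta}(\Delta_n\psi)|\le Ce^{-cn}\|\psi\|_\infty.\tag{10}$$

Since $\|\psi\|_2\le C\|\psi\|_\infty$, Plancherel's theorem gives

$$|\nu_{h,\theta}(\Delta_n\psi)|\le C\,\mathcal I(h,\theta)^{1/2}\|\psi\|_\infty,\qquad\mathcal I(h,\theta)=\int_{B_n}|\widehat\nu_{h,\theta}(\xi)|^2d\xi.\tag{11}$$

The uniform law on the cube is at most $C$ times the Gaussian law $\mathcal N(\theta_0,\sigma^2I)$. The average of $|\widehat\nu_{h,\theta}(\xi)|^2$ over the cube is therefore at most

$$C\sum_{\mathbf w,\mathbf w'\text{ typical}}\mathbb P_{h,\theta_0}(\mathbf w)\,\mathbb P_{h,\theta_0}(\mathbf w')\exp\Big(-\tfrac12\sigma^2|\xi|^2|G(\mathbf w)-G(\mathbf w')|^2\Big),$$

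where $G$ is the gradient for $\zeta=\xi/|\xi|$. On $B_n$ we have $\sigma|\xi|\tau\ge L^n$. By Proposition 2.1, the display is at most

$$C\big(L^{-60dn}+e^{-L^{2n}/2}\big)\le CL^{-60dn}.$$

The average of $\mathcal I(h,\cdot)$ over the cube is thus at most $CL^{-37dn}$.

By Markov's inequality and a union bound, $\mathcal I(h,\theta)\le L^{-2n}$ for all net points, except on a fraction $CL^{-9dn}$ of each cube. The cubes have bounded total volume. By the Borel–Cantelli lemma, almost every admissible table is exceptional for only finitely many $n$. For all other $n$, apply (10) and (11). The finitely many exceptions are absorbed in $C_\theta$. ■

### 2.4 From damping to forgetting

**Proof 2.5 (Theorem 1.2)** Fix an admissible table that satisfies Proposition 2.2. Constants may now depend on it. Let $\|\varphi\|_{\rm Lip}\le1$ and $\eta_n=L^{-30n}$. For $t\ge0$ define

$$O_t=\sup_KP^t\varphi-\inf_KP^t\varphi,\qquad\omega_n(t)=\sup_{|h-h'|\le\eta_n}|P^t\varphi(h)-P^t\varphi(h')|.$$

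For $t<0$ set $O_t=1$ and $\omega_n(t)=0$. We claim that

$$\omega_n(t)\le Ce^{-cn}O_{t-3n}+C\,\omega_{2n}(t-3n).\tag{12}$$

For $t<3n$ this follows from (9). Otherwise let $s=t-3n$. Extend $P^s\varphi-\inf_KP^s\varphi$ to a function $\psi$ on $\mathbb R^d$ by composing with the nearest point projection onto $K$ and multiplying by $(1-\operatorname{dist}(\cdot,K))_+$. Then $\|\psi\|_\infty\le O_s$. Apply $P^{3n}$ to

$$\psi=S_n\psi+\sum_{j=n}^{3n-1}\Delta_j\psi+(\psi-S_{3n}\psi).$$

By (9), the first term contributes at most $CL^{6n}N_n\eta_nO_s=CL^{-n}O_s$ to $\omega_n(t)$. By Proposition 2.2, the sum contributes at most $Ce^{-cn}O_s$, since $P$ does not increase the supremum norm. For the last term, note that

$$|\psi(y)-\psi(y')|\le\big(1+|y-y'|/\eta_{2n}\big)\big(\omega_{2n}(s)+\eta_{2n}O_s\big).$$

As $1/N_{3n}\le\eta_{2n}$, it follows that $\|\psi-S_{3n}\psi\|_\infty\le C(\omega_{2n}(s)+\eta_{2n}O_s)$. This proves (12).

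Iterating (12) until the time argument is negative gives

$$\omega_n(t)\le\sum_{j\ge0}\beta_jO_{t-t_j},\qquad\beta_j=C^{j+1}e^{-c2^jn},\qquad t_j=3n(2^{j+1}-1).$$

Fix $n$ so large that $\sum_j\beta_j\le1/2$.

By (H3), some number $k$ of repetitions of one token maps $K$ into a set of diameter at most $\eta_n$. This word has probability at least some $\alpha\in(0,1)$ from every state. For $t\ge k$ we obtain

$$O_t\le(1-\alpha)O_{t-k}+\alpha\,\omega_n(t-k)\le(1-\alpha)O_{t-k}+\alpha\sum_j\beta_jO_{t-k-t_j}.$$

By dominated convergence, there is $\rho<1$ with

$$(1-\alpha)\rho^{-k}+\alpha\sum_j\beta_j\rho^{-k-t_j}\le1.$$

The bound $O_t\le2\rho^{t-k}$ holds for $t<k$, and hence for all $t$ by induction. A stationary law $\pi$ exists because the chain is Feller on a compact set. Every stationary law satisfies $|P^t\varphi-\pi(\varphi)|\le O_t$. This proves uniqueness and exponential forgetting.

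Finally, $\int\psi\,\Delta_n\pi=\pi(\Delta_n\psi)=\pi(P^n\Delta_n\psi)$. Proposition 2.2 therefore gives $\|\Delta_n\pi\|_{L^1(K_1)}\le Ce^{-cn}$. The functions $S_n\pi$ converge in $L^1(K_1)$, and they converge weakly to $\pi$, so $\pi$ has a density. ■

## 3 DENSE AND FACTORIZED TANH ARCHITECTURES

We now show that large Gaussian tables are admissible. The main task is (H1), which we first establish for an infinite dictionary.

### 3.1 The Gaussian reference chain

Replace $\sum_wq_w\delta_{x_w}$ in (2) by $\mathcal N(0,I)$. The next embedding then has law $\mathcal N(Mh,I)$, and the network becomes

$$z_t\sim\mathcal N\big((W+UM)h_{t-1}+b,\ UU^T\big),\qquad h_t=\tanh z_t,\qquad J_t=D(z_t)W,\tag{13}$$

where $D(z)=\operatorname{diag}(\operatorname{sech}^2z_i)$. The means are bounded and the covariance is nonsingular. The chain therefore satisfies Doeblin's condition and has an ergodic stationary version. For invertible $W$, the norms $\|J_t^{\pm1}\|\le Ce^{2|z_t|}$ have bounded conditional moments of every order.

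Call a $d'\times d'$ block $B$ *generic* if:

- (G1) all its minors are nonzero;
- (G2) the matrices $B^{-t}HB^t$, with $H$ diagonal and $1\le t\le d'^2$, span all $d'\times d'$ matrices.

Both conditions are invariant under scaling.

**Lemma 3.1** *Generic blocks: The blocks that are not generic lie in a proper algebraic set.*

**Proof 3.1** After clearing determinants, the failure of either condition is algebraic. No minor vanishes identically, so it suffices to give one example of (G2).

Take $B=T\operatorname{diag}(\mu_i)T^{-1}$, where the ratios $\mu_i/\mu_j$ for $i\ne j$ are distinct and different from one. Choose $T$ close to $I$ with no zero entry. By the Cayley–Hamilton theorem, the span in (G2) is invariant under conjugation by $B$ and contains the diagonal matrices. It therefore contains their projections onto the eigenspaces of this conjugation.

In the basis given by $T$, these eigenspaces are the individual off-diagonal entries and the whole diagonal. The $(i,j)$ entry of $T^{-1}e_ie_i^TT$ is $(T^{-1})_{ii}T_{ij}\ne0$. The map taking a diagonal $H$ to the diagonal of $T^{-1}HT$ is close to the identity. All the projections are thus onto. ■

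In the next two lemmas we fix a generic block $B$ of $W$, and $J_t$ and $D(z)$ denote the corresponding blocks. Let $\lambda_1\ge\dots\ge\lambda_{d'}$ be the Lyapunov exponents of $(J_t)$ in the stationary chain.

We use the following form of Oseledets' theorem [18, Chapter 3]. Consider a stationary ergodic sequence of invertible matrices with $\log\|J_t^{\pm1}\|$ integrable. For each $k$ there is almost surely a subspace $F$ of codimension $k$, measurable in the sequence, with this property: for every $k$-dimensional $E$ with $E\cap F=\{0\}$, the singular values of $J_{0,t}|_E$ have exponential rates $\lambda_1,\dots,\lambda_k$, and those of the induced map on the quotient by $E$ have rates $\lambda_{k+1},\dots,\lambda_{d'}$.

**Lemma 3.2** *No exceptional subspace: In the chain (13), these rates hold almost surely for each initial state $h$ and each fixed $k$-dimensional $E$.*

**Proof 3.2** The law of $((z_1,z_2),(z_3,z_4,\dots))$ is absolutely continuous with respect to the product of Lebesgue measure and the stationary law. Apply Oseledets' theorem from time three. It then suffices to show that, for fixed $E$ and $F$, the subspace $D(z_2)BD(z_1)BE$ is transverse to $F$ for almost every $(z_1,z_2)$.

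Let $(\epsilon_I)$ and $(\phi_I)$ be the Plücker coordinates of $BE$ and $F^\perp$. By the Cauchy–Binet formula, transversality means

$$\sum_{|I|=|I'|=k}\phi_I\,\det(B_{I,I'})\,\epsilon_{I'}\prod_{i\in I}D(z_2)_{ii}\prod_{i\in I'}D(z_1)_{ii}\ne0.$$

The monomials are distinct, and (G1) makes at least one coefficient nonzero. The expression is thus a nonzero analytic function of $(z_1,z_2)$. ■

### 3.2 Critical gains are isolated

Let all blocks of $W_0$ be generic. Call $\kappa>0$ *critical* if some block of $W=\kappa W_0$ has a zero Lyapunov exponent in (13).

**Lemma 3.3** *Isolated critical gains: Each $\lambda_i$ is a real analytic function of $\kappa>0$. Every bounded interval contains finitely many critical gains.*

**Proof 3.3** Fix $k$ and consider the chain $(h_t,E_t)$, where $E_t=J_tE_{t-1}$ is $k$-dimensional. We verify Doeblin's condition in three stages. Let $E_*$ be spanned by the first $k$ coordinate vectors.

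First, every open neighborhood of $E_*$ is reached in two steps with probability bounded below. Indeed, the expansion in Proof 3.2 provides $z_1$ such that $BD(z_1)BE$ projects isomorphically onto $E_*$. Taking the first $k$ coordinates of the block of $z_2$ to be zero and the others large brings $E_2$ close to $E_*$. The probability of reaching the neighborhood is thus positive. It is also lower semicontinuous on the compact set of pairs $(h,E)$.

Second, put $r=d'^2$. By (G2), the map $(z_1,\dots,z_r)\mapsto D(z_r)B\cdots D(z_1)B$ is a submersion where all coordinates equal one. Uniformly in $h$, the law of this product dominates a multiple of Lebesgue measure on a fixed open set of invertible matrices. Any $E$ near $E_*$ equals $TE_*$ with $T$ near $I$. For all such $E$, the law of the subspace after $r$ steps therefore dominates one fixed nonzero measure.

Third, the conditional law of the next $z$ dominates a fixed nonzero measure. The next pair $(h,E)$ is a function of this $z$ and the current subspace. Doeblin's condition follows, with $r+3$ steps.

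Let $\mathcal Q_\kappa$ be the transition operator of this chain on bounded measurable functions. The action of $J_t$ on subspaces, given $z_t$, does not involve $\kappa$. Thus $\kappa$ enters only through the Gaussian mean in (13), and $\mathcal Q_\kappa$ is analytic in operator norm. Doeblin's condition makes $1$ a simple isolated eigenvalue. Its spectral projector is a contour integral of the resolvent, so the stationary law $\varpi_\kappa$ is analytic as a functional.

Let $B_0$ be the block of $W_0$, and put

$$\Psi_\kappa(h,E)=\mathbb E_h\log\operatorname{vol}\big(D(z_1)B_0|_E\big),$$

where $\operatorname{vol}$ is the factor by which $k$-volume is multiplied. The integrand is $O(1+|z_1|)$, so $\Psi_\kappa$ is analytic in supremum norm. Lemma 3.2 and the ergodic theorem give

$$\lambda_1+\dots+\lambda_k=k\log\kappa+\varpi_\kappa(\Psi_\kappa).$$

Each $\lambda_i$ is therefore analytic. Since $\lambda_i\le\log(\kappa\|W_0\|)$, it is negative for small $\kappa$, and its zeros cannot accumulate in $[0,\infty)$. ■

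**Proposition 3.1** *Uniform hyperbolicity on average: If $\kappa$ is not critical, there are a compact invariant family $\mathcal G$ and an integer $m$ such that the chain (13) satisfies (H1) with $1/120$ in place of $1/60$.*

**Proof 3.4** Let $\mathcal G$ consist of the direct sums of one subspace per block, each of dimension equal to the number of positive exponents of its block. Write $a_t=a(J_{0,t},E)$ for the full matrices. By Lemma 3.2, for each $(h,E)\in K\times\mathcal G$, the quantity $t^{-1}\log a_t$ tends almost surely to a negative constant. It is bounded in $L^2$, so it also converges in mean.

Each pair therefore has a time $t$ with $\mathbb E_h\log a_t<0$, and hence $\mathbb E_ha_t^\gamma<1$ for small $\gamma>0$. By continuity, compactness and Jensen's inequality, there are common constants $\gamma>0$, $\vartheta<1$ and $T$, and a measurable choice $1\le t(h,E)\le T$, such that $\mathbb E_ha_{t(h,E)}^\gamma\le\vartheta$.

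Cut the trajectory into successive segments of these lengths. By time $m$ at least $\lfloor m/T\rfloor$ segments are complete. Bound the unfinished segment by the product of $\max(\|J_t\|,\|J_t^{-1}\|)$ over the $T$ steps from its start. Summing over the number of complete segments gives

$$\mathbb E_ha_m^\gamma\le C\sum_{j\ge\lfloor m/T\rfloor}\vartheta^j.$$

This tends to zero uniformly, and $(1+\log a)_+\le(ea)^\gamma/\gamma$. ■

### 3.3 Return to a finite dictionary

**Proof 3.5 (Theorem 1.1)** Take $W_0$ with generic blocks and $\kappa$ not critical. Take $m$ and $\mathcal G$ from Proposition 3.1. Constants in this proof do not depend on $V$.

*Regularity.* With probability tending to one, all embeddings lie in a ball $X$ of radius $C\sqrt{\log V}$. Since $W$ is invertible, $U$ has rank $d$ and $\operatorname{sech}^2z\ge e^{-2|z|}$, the model is $L$-regular with $L=\exp(C'\sqrt{\log V})$.

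*Condition (H1).* Put $\nu=\sum_wq_w\delta_{x_w}$ and $Z_\nu(h)=\int e^{\langle x,Mh\rangle}d\nu$. The expectation in (H1) equals

$$\int\big(1+\log a(J_{0,m},E)\big)_+\prod_{t=1}^m\frac{e^{\langle x^{(t)},Mh_{t-1}\rangle}}{Z_\nu(h_{t-1})}\,d\nu^{\otimes m}(x^{(1)},\dots,x^{(m)}).\tag{14}$$

By (3), $\max_wq_w\to0$. The $\nu$-integral of any continuous function of exponential growth has the Gaussian mean and variance $O(\max_wq_w)$. Every subsequence therefore has a further subsequence along which, almost surely, $\nu\to\mathcal N(0,I)$ weakly with bounded exponential moments of every order.

Along it, $Z_\nu$ converges uniformly on $K$ to its positive Gaussian value. The rest of the integrand is jointly continuous and at most $C\exp(C\sum_t|x^{(t)}|)$. Hence (14) converges to its value for (13), uniformly on the compact set $K\times\mathcal G$. This proves uniform convergence in probability. By Proposition 3.1, (H1) holds with probability tending to one.

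*Condition (H2).* We have $q_*=\exp(-O(\sqrt{\log V}))$. For large $V$, every token that is not rare thus appears in the sum (3). By Jensen's inequality, from any state these tokens have total probability at most

$$\exp\Big(C\sum_wq_w|x_w|\Big)\sum_{w\text{ not rare}}q_we^{C|x_w|}.$$

The first factor is bounded in probability, and the mean of the second tends to zero.

*Condition (H3).* If every coordinate of $Ux$ is large enough, then $f(\cdot,x)$ is a strict contraction. This has a fixed positive probability, so it holds for some token with probability tending to one.

The table is thus admissible with probability tending to one. Its law has a density, so it almost surely avoids the null set of Theorem 1.2. The statement about almost every $W$ follows from Lemmas 3.1 and 3.3 in polar coordinates. ■

### 3.4 Networks with exploding gradients

Mean-field theory predicts chaos in large noisy networks at high gain [19]. The following example confirms that Theorem 1.1 reaches this regime.

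**Proposition 3.2** *A positive exponent: Let $\Gamma$ be a large constant and $d$ a sufficiently large power of two. Take $U=\Gamma I$, $b=0$ and $M=0$. The chain (13) has $\lambda_1>0$ for every invertible $W$ with $\|W\|<2\Gamma$ and all $|W_{ij}|>\Gamma/(2\sqrt d)$. This open set contains $\Gamma$ times a normalized Hadamard matrix.*

**Proof 3.6** Let $\mu(v)$ be the $(d/2)$-th largest modulus among the coordinates of $v$. Suppose $\mu(v)=1$, and put $v'=WD(z)v$ with $z\sim\mathcal N(Wh,\Gamma^2I)$. Since $|Wh|^2\le4\Gamma^2d$, at least $d/4$ indices satisfy both $|v_i|\ge1$ and $|(Wh)_i|\le4\Gamma$.

For these indices, the law of $\operatorname{sech}^2z_i$ is a mixture that gives weight $c/\Gamma$ to the uniform law on $[1/4,3/4]$. Outside an event of probability $e^{-c'd/\Gamma}$, at least $c'd/\Gamma$ of them come from this component. Their contribution to $v'_j$ is log-concave with variance at least $c''\Gamma$, so its density is at most $C/\sqrt\Gamma$. These constants are absolute.

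A single such $\operatorname{sech}^2z_i$ also falls in any interval of length $\delta$ with probability at most $C_\Gamma\sqrt\delta$. If $\mu(v')\le s$, then half the coordinates of $v'$ have modulus at most $s$. Markov's inequality gives

$$\mathbb P(\mu(v')\le s)\le Cs/\sqrt\Gamma+2\min\big\{e^{-c'd/\Gamma},\,C_\Gamma(s\sqrt d)^{1/2}\big\}.$$

Consequently, as $d\to\infty$,

$$\mathbb E\log\mu(v')\ge\tfrac12\log\Gamma-\int_0^{\sqrt\Gamma}\mathbb P(\mu(v')\le s)\frac{ds}s\ge\tfrac12\log\Gamma-C-o(1).$$

This is at least one when $\Gamma$ and then $d$ are large. Iterating gives $\mathbb E\log|WJ_{0,t}W^{-1}v|\ge t$, so $\lambda_1\ge1$. ■

For almost every $W$ in this set, Theorem 1.1 applies and the subspaces in $\mathcal G$ are nonzero. Condition (H1) and the martingale law of large numbers then make $\|J_{0,t}\|\ge1/a(J_{0,t},E)$ grow exponentially for the finite dictionary too. These networks have exploding gradients and exponentially decaying correlations at the same time.

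## Conclusion

For tanh networks with an input matrix of full row rank, a large random dictionary erases memory as noise would. This holds for almost every recurrent matrix, dense or factorized, and from every initial state. In this setting, avoiding vanishing gradients does not produce LRD. Factorization may lengthen the time scale of forgetting, but the decay remains exponential.

The proof needs a dictionary whose size is at least exponential in the width, and it gives no useful bound on $\rho$. It also uses invertible Jacobians, which LSTMs and GRUs need not have. Those cells, dictionaries of practical size, and the critical gains remain open.
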